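\documentclass[10pt,twoside]{siamltex}
\usepackage{amsfonts,amsmath,amssymb}

\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\ran}{\operatorname{ran}}
\newcommand{\rk}{\operatorname{rank}}
\newcommand{\Sc}{\mathcal S}
\newcommand{\Kc}{\mathcal K}
\newcommand{\Wc}{\mathcal W}

\title{The trade-off between update rank and structure for orthogonal matrix decompositions under rank-one modifications}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $X=UW\in\R^{n\times p}$ have full column rank, with $U^TU=I$ and $n\ge 2p$. After a rank-one modification of $X$, the factor $U$ can be repaired by a correction of rank one, but the structure of $W$ is then lost and $U$ depends on the history of the modifications. We determine the best possible compromise up to an absolute constant factor. Suppose that the bases $U$ which an update method may attach to any one matrix $X$ lie in an algebraic set of dimension $d\le p(p-1)/2$ and of bounded degree. Then some corrections must have rank at least $p^2/(768(d+p))$, while block triangular factors get by with rank at most $5p^2/(d+p)$. The method need not depend continuously or measurably on $X$. In particular, corrections of bounded rank cannot maintain any algebraic structure of $W$ that has only $o(p^2)$ more parameters than a triangular matrix.

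For methods that commute with orthogonal changes of coordinates and accept all full-rank matrices, we prove a matching result for the numerical rank, and we settle the two extreme cases exactly. The lower bounds rest on Leibman's van der Waerden theorem for nilpotent groups.
\end{abstract}

\section{Introduction}
The classical algorithms for updating the QR-decomposition \cite{GGMS,DGKS} and the singular value decomposition (SVD) \cite{BN,Brand} solve the following problem. Given $X=UW\in\R^{n\times p}$, with $U$ column-orthogonal and $W$ of a prescribed shape, they find a decomposition of the same kind for $X_{new}=X+ab^T$. Although $X$ changes by rank one, the difference $U_{new}-U$ in general has rank $p$.

Zimmermann \cite{Zim} gave a closed formula for an orthonormal basis of $\ran(X_{new})$ with $\rk(U_{new}-U)=1$, and identified it with a geodesic on the Grassmann manifold. He also pointed out its drawback: $W_{new}$ is no longer triangular, or of the form $\Sigma V^T$. The basis is then not determined by the current matrix. It records the path by which that matrix was reached.

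Triangular form and the SVD are only two of many ways to single out a basis. One may hope that a better choice has a low-rank update formula, as the inverse has the Sherman--Morrison formula, or at least that a mild relaxation such as Hessenberg form has one. We show that this is not so, and we determine how much structure has to be given up for each value of the rank.

\subsection{Main result: The trade-off}
Consider an update method, and collect in $\Sc(X)$ all bases that it can return for $X$, over all histories. We say that the method has {\em history dimension} at most $d$ if, for almost all $X$, the set $\Sc(X)$ lies in an algebraic set of dimension at most $d$ and of bounded degree. The QR-decomposition, the polar decomposition and the SVD have $d=0$. A completely unstructured $W$ has $d=p(p-1)/2$.

Let $r^*(d)$ be the least $r$ such that some method of history dimension at most $d$ uses only corrections of rank at most $r$. For $n\ge2p$ and $0\le d\le p(p-1)/2$, Theorem \ref{thm:main} states that
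\[
 \frac1{768}\cdot\frac{p^2}{d+p}\ \le\ r^*(d)\ \le\ 5\cdot\frac{p^2}{d+p}.
\]
The upper bound is attained by block triangular $W$. The lower bound allows any dependence of $\Sc(X)$ on $X$. It holds even if $X$ is confined to an arbitrarily small open set.

More can be said about methods that accept all full-rank matrices and commute with orthogonal changes of coordinates in $\R^n$.
\begin{itemize}
\item Let $1\le r\le p/80$ and $\varepsilon\le2^{-10}$. If the corrections have rank $r$ up to an error $\varepsilon r/p$, then specifying $U$ to accuracy $\varepsilon/2$, given $X$, takes at least a constant times $(p^2/r)\log(1/\varepsilon)$ bits in the worst case. This order is optimal (Theorem \ref{thm:num}).
\item If $U$ is a function of $X$, then some correction has the largest possible rank $p$. If all corrections have rank one, then every orthonormal basis occurs, up to the signs of its columns (Proposition \ref{prop:ends}).
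\end{itemize}

\subsection{The scope of the bounds}
As in \cite{Zim}, we only consider modifications with $a\notin\ran(X)$ and $b\ne0$, and call them {\em non-trivial}. They preserve full column rank. Requiring a method to handle further modifications can only make its task harder.

The bounds concern the rank of the correction and not its operation count. Givens rotations, for example, apply a correction of rank $p$ in $\mathcal O(np)$ operations \cite{DGKS}. We have not optimized the constants, and the exact value of $r^*(d)$ remains open.

\subsection{Notation and preliminaries}
We write $\R^{n\times p}_*$ for the matrices of full column rank, $St(n,p)$ for the column-orthogonal ones, and $O(p)=St(p,p)$. The group of real upper triangular $(p\times p)$-matrices with unit diagonal is denoted by $\Gamma$. It is nilpotent.

The norm $\|\cdot\|$ is the Euclidean or spectral norm, and $\sigma_j$ is the $j$th largest singular value. We write
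\[
 A\approx_{s,\theta}B\quad:\Leftrightarrow\quad\sigma_{s+1}(A-B)\le\theta .
\]
Equivalently, $A-B$ is a matrix of rank at most $s$ plus a matrix of norm at most $\theta$. Along a chain of such relations, both indices add up.

If $G,G'$ are real symmetric matrices with $\rk(G'-G)\le j$, then the spectral decomposition of $G'-G$ leads from $G$ to $G'$ in at most $j$ steps of the form $\pm vv^T$, $v\neq0$. We call this a {\em rank-one path}. The positive steps are taken first, so that the path stays positive definite if $G$ and $G'$ are.

A subspace $\Lambda$ of $\C^p$ or $\C^n$ is {\em isotropic} if $x^Tx=0$ for all $x\in\Lambda$; no complex conjugation is involved. The largest dimension of an isotropic subspace of $\C^p$ is $\ell=\lfloor p/2\rfloor$, and we fix one such subspace $\Lambda_0$. Let $Gr$ be the projective variety of all $\ell$-dimensional subspaces of $\C^p$. Limits in $Gr$ refer to the usual compact topology. We also use the integer-valued metric
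\[
 \delta(\Lambda,\Lambda')=\ell-\dim(\Lambda\cap\Lambda').
\]
The condition $\delta\le s$ is Zariski closed. For invertible $B,B'$,
\begin{equation}\label{eq:delta}
 \delta(B\Lambda,B'\Lambda)\le\rk(B-B').
\end{equation}
The {\em degree} of an algebraic set is the sum of the degrees of its irreducible components. We use repeatedly that projecting along a projective variety takes Zariski closed sets to Zariski closed sets.

\section{Problem statement and review of the state-of-the-art}
Let $\Omega\subset\R^{n\times p}_*$ be open and non-empty.

\begin{definition}\label{def:scheme}
A {\em scheme} on $\Omega$ assigns to each $X\in\Omega$ a non-empty set $\Sc(X)\subset St(n,p)$ of orthonormal bases of $\ran(X)$.
\begin{enumerate}
\item It has {\em update rank at most $r$ at tolerance $\eta$} if the following holds. Whenever $X_{new}\in\Omega$ is a non-trivial modification of $X\in\Omega$ and $U\in\Sc(X)$, there is $U_{new}\in\Sc(X_{new})$ with $U_{new}\approx_{r,\eta}U$. If no tolerance is mentioned, then $\eta=0$.
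\item It has {\em history dimension at most $d$} if there are a number $D$ and a Lebesgue null set $\mathcal N$ such that, for $X\in\Omega\setminus\mathcal N$, the set $\Sc(X)$ lies in an algebraic subset of $\C^{n\times p}$ of dimension at most $d$ and degree at most $D$.
\item It is {\em equivariant} if $\Omega=\R^{n\times p}_*$ and $\Sc(OX)=O\Sc(X)$ for all $O\in O(n)$.
\end{enumerate}
\end{definition}

Every update algorithm in exact arithmetic defines a scheme, whatever its internal state: let $\Sc(X)$ consist of its possible outputs for $X$. If its corrections have rank at most $r$, then the scheme has update rank at most $r$. An arbitrary function $X\mapsto U$ has history dimension $0$. A scheme that is defined by a condition on $W=U^TX$ alone is equivariant.

\paragraph{Objective} Find the least update rank $r^*(d)$ of a scheme on $\Omega$ with history dimension at most $d$.

\subsection*{Review: known update ranks}
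The formula of \cite{Zim} shows that the scheme of {\em all} orthonormal bases has update rank one. For particular structured factors, the rank of the correction can be computed. For instance, the symmetric factor $W=G^{1/2}$ of $G=X^TX$ changes under $G\mapsto G+vv^T$ by a matrix whose rank is the dimension of the Krylov space of $G$ and $v$ \cite[Corollary 4.6]{Ansari}. Such computations depend on the chosen normalization. We are not aware of an earlier lower bound that grows with $p$ and applies to all normalizations, even for $d=0$.

\section{An elementary approach: block triangular factors}\label{sec:block}
Split the columns into consecutive blocks of sizes $p_1,\dots,p_\mu$. The {\em block scheme} admits all orthonormal bases $U$ of $\ran(X)$ for which $W=U^TX$ is block upper triangular. These are the matrices $Q\operatorname{diag}(O_1,\dots,O_\mu)$, where $X=QR$ and $O_i\in O(p_i)$. The scheme is equivariant, and its history dimension is $\sum_ip_i(p_i-1)/2$. The next proof applies the idea of \cite[\S3]{Zim} block by block.

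\begin{proposition}\label{prop:block}
The block scheme has update rank at most $2\mu-1$.
\end{proposition}
\begin{proof}
Let $F_i$ be the span of the first $i$ column blocks of $X$, with $F_0=\{0\}$, and define $F_i^{new}$ likewise for $X_{new}$. A basis is admissible for $X$ exactly if its $i$th block is an orthonormal basis of $F_i\cap F_{i-1}^\perp$ for every $i$.

Write $X_{new}=(U+ac^T)W$ with $c=W^{-T}b$. As $W$ is block upper triangular, the first $i$ blocks of $U+ac^T$ span $F_i^{new}$. Let $x\in\R^p$ be supported in block $i$, with $c^Tx=0$ and $a^TUx=0$. Then $Ux=(U+ac^T)x\in F_i^{new}$. Moreover, $Ux$ is orthogonal to $F_{i-1}+\R a$, which contains $F_{i-1}^{new}$. Hence we may put $U_{new}x=Ux$ for all such $x$, and extend this to an isometry of block $i$ onto $F_i^{new}\cap(F_{i-1}^{new})^\perp$.

We have imposed two linear conditions per block. In the first block, the condition $a^TUx=0$ is not needed.
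\end{proof}

Given $0\le d\le p(p-1)/2$, use blocks of size $\beta=\lfloor2d/p\rfloor+1\le p$, the last one possibly smaller. The history dimension is at most $p(\beta-1)/2\le d$. Since $\beta\ge\max\{1,2d/p\}\ge2(d+p)/(3p)$, we obtain
\begin{equation}\label{eq:upper}
 r^*(d)\le2\lceil p/\beta\rceil-1\le\frac{3p}{\beta}\le\frac{5p^2}{d+p}.
\end{equation}

\section{General lower bounds for the update rank}\label{sec:main}
The plan is as follows. A few rank-one modifications can rotate the $Q$-factor of the QR-decomposition by any block diagonal rotation, up to small errors in rank and in norm. A scheme of small update rank cannot follow these rotations, so its bases take many different positions relative to the $Q$-factor. However, these bases belong to different matrices, and nothing is assumed about how $\Sc(X)$ varies with $X$. A recurrence theorem lets us choose the matrices so that their sets of admissible positions nearly coincide. A single such set must then be large.

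Fix positive integers $k,m$ with $2km\le p$. Divide the first $2km$ coordinates into $m$ consecutive blocks of size $2k$. Let
\[
 L(\R)=SO(2k,\R)^m,\qquad L(\C)=SO(2k,\C)^m
\]
act blockwise, and trivially on the remaining coordinates. A {\em block reflection} is a matrix
\[
 H=I-2\Pi\Pi^T,\qquad
 \Pi=\begin{pmatrix}\operatorname{diag}(\Pi_1,\dots,\Pi_m)\\0\end{pmatrix}\in St(p,mk),\qquad\Pi_i\in St(2k,k).
\]
A {\em polynomial curve} is a map $N:\R\to\Gamma$ with polynomial entries and $N(0)=I$.

\begin{lemma}\label{lem:curves}
{\rm(a)} For each block reflection $H$ there is a polynomial curve $N_H$ such that, for $t>2$,
\[
 \rk\big(N_H(t)^TN_H(t)-I\big)\le2k,\qquad N_H(t)\approx_{k,\,4/(t-2)}H.
\]
{\rm(b)} For each $g\in L(\R)$ there is a polynomial curve $N_g$ such that, for $t>2$,
\[
 \rk\big(N_g(t)^TN_g(t)-I\big)\le4k,\qquad N_g(t)\approx_{2k,\,\theta(t)}g,
\]
where $\theta(t)\to0$ as $t\to\infty$.
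\end{lemma}
\begin{proof}
(a) Let $S\in\R^{m\times m}$ be the shift with $Se_1=0$ and $Se_i=e_{i-1}$. Put
\[
 A_\pm=I-S^2\pm tS,\qquad T(t)=A_+A_-^{-1}.
\]
Because $S$ is strictly upper triangular, $T(t)$ is unit upper triangular and polynomial in $t$. Also $T(0)=I$. From $I-S^TS=e_1e_1^T$ we get
\[
 A_+^TA_+-A_-^TA_-=2t\big((I-S^2)^TS+S^T(I-S^2)\big)=2t\big(e_1e_1^TS+S^Te_1e_1^T\big).
\]
Thus $\rk(T^TT-I)\le2$.

Now let $x=A_-z$ with $z_1=0$. Then $\|Sz\|=\|z\|$, so $\|x\|\ge(t-2)\|z\|$. On the other hand, $\|(T+I)x\|=2\|(I-S^2)z\|\le4\|z\|$. These vectors $x$ form a hyperplane, whence $T\approx_{1,\,4/(t-2)}-I$.

Define
\[
 N_H(t)=I+\Pi\big((T(t)-I)\otimes I_k\big)\Pi^T .
\]
The $(i,j)$ block of $N_H-I$ is $(T-I)_{ij}\Pi_i\Pi_j^T$, which vanishes for $i\ge j$. So $N_H$ is a polynomial curve. The two assertions follow from
\[
 N_H^TN_H-I=\Pi\big((T^TT-I)\otimes I_k\big)\Pi^T,\qquad
 N_H-H=\Pi\big((T+I)\otimes I_k\big)\Pi^T.
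\]

(b) An element of $SO(2k,\R)$ is an orthogonal sum of $k$ plane rotations, and each plane rotation is a product of two reflections of its plane. Hence $g=HH'$ with block reflections $H,H'$. Take $N_g=N_HN_{H'}$. Then
\[
 N_g^TN_g-I=N_{H'}^T(N_H^TN_H-I)N_{H'}+(N_{H'}^TN_{H'}-I)
\]
has rank at most $4k$. By (a), $N_g$ differs by rank at most $2k$ from a product $(H+F)(H'+F')$ with $\|F\|,\|F'\|\le4/(t-2)$.
\end{proof}

The next lemma is a consequence of Leibman's recurrence theorem \cite{Leib94}. Appendix \ref{app:rec} states that theorem and gives the deduction.

\begin{lemma}\label{lem:rec}
Let $\Phi$ be an arbitrary map from $\Gamma$ to a compact metric space, let $N_1,\dots,N_M$ be polynomial curves, and let $\gamma>0$. Then there are $R\in\Gamma$ and $t>1/\gamma$ such that
\[
 \operatorname{dist}\big(\Phi(N_i(t)R),\Phi(R)\big)<\gamma,\qquad i=1,\dots,M.
\]
\end{lemma}

To apply it, we need a compact space whose points describe sets of dimension at most $d$.

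\begin{lemma}\label{lem:cert}
Given $n,p,d,D$, there are a product $\Kc$ of complex projective spaces and sets $Z(\kappa)\subset Gr$, $\kappa\in\Kc$, with the following properties.
\begin{enumerate}
\item The set $\{(\kappa,\Lambda):\Lambda\in Z(\kappa)\}$ is Zariski closed, and $\dim Z(\kappa)\le d$ for every $\kappa$.
\item Let $\Sc\subset\C^{n\times p}$ lie in an algebraic set of dimension at most $d$ and degree at most $D$. Let $B\in\C^{p\times n}$ be such that $BU$ is invertible for all $U\in\Sc$. Then some $Z(\kappa)$ contains $BU\Lambda_0$ for all $U\in\Sc$.
\end{enumerate}
\end{lemma}
\begin{proof}
Choose $e\ge1$ so large that $\binom{e+d+1}{d+1}>D\binom{\ell e+d}{d}$. A point $\kappa\in\Kc$ selects, for every set of $d+2$ Pl\"ucker coordinates, a non-zero form of degree $e$ in these coordinates, up to a scalar. Let $Z(\kappa)$ be the common zero set in $Gr$ of these forms. (If there are fewer than $d+2$ coordinates, $\Kc$ is a point and $Z(\kappa)=Gr$.) No $d+2$ coordinates are algebraically independent on the affine cone over $Z(\kappa)$. So this cone has dimension at most $d+1$, which proves the first property.

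For the second property, fix a basis of $\Lambda_0$. The Pl\"ucker coordinates of $BU\Lambda_0$ are forms of degree $\ell$ in $U$. On an algebraic set of dimension at most $d$ and degree at most $D$, the polynomial functions of degree at most $\ell e$ form a space of dimension at most $D\binom{\ell e+d}{d}$. This is the Hilbert function bound of \cite{Chardin}, applied to each component. The forms of degree $e$ in $d+2$ variables span a space of larger dimension. Hence, for each set of $d+2$ coordinates, a non-zero form vanishes at all the points $BU\Lambda_0$.
\end{proof}

The last ingredient says that a set of small dimension cannot be close to a whole orbit of isotropic subspaces.

\begin{lemma}\label{lem:dim}
Let $\Lambda_*\in Gr$ be isotropic and let $Z\subset Gr$ be Zariski closed. Suppose that, for all $g$ in a dense subset of $L(\R)$, there is $\Lambda\in Z$ with $\delta(g\Lambda_*,\Lambda)\le s$. Then
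\[
 \dim Z\ge(k-1)\Big(\frac{mk}2-2s\Big).
\]
\end{lemma}
\begin{proof}
The set $Z_s$ of points within $\delta$-distance $s$ of $Z$ is Zariski closed, and $L(\R)$ is Zariski dense in $L(\C)$. Hence $Z_s$ contains the closure of the orbit $L(\C)\Lambda_*$. This closure is an $L(\C)$-invariant projective variety that consists of isotropic subspaces. By Borel's fixed point theorem \cite[Theorem 10.4]{Borel}, it contains a point $\Lambda_1$ fixed by the torus $SO(2,\C)^{mk}\subset L(\C)$.

The torus acts with distinct non-trivial characters on the lines spanned by $e_{2j-1}\pm\mathrm i\,e_{2j}$, $1\le j\le mk$, and trivially on the last $p-2mk$ coordinates. So $\Lambda_1$ is the sum of some of these lines and a subspace of the last coordinates. By isotropy, that subspace has dimension at most $\ell-mk$, and at most one line occurs for each $j$. As $\dim\Lambda_1=\ell$, exactly one line occurs for each $j$. Let $f_j$ span it, and let $f_j^*$ span the other line, with $f_j^Tf_j^*=1$.

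Let $\mathcal A$ be the space of complex block diagonal matrices with $m$ skew-symmetric blocks of size $k$. For $A\in\mathcal A$, let $g_A$ send $f_j$ to $f_j+\sum_iA_{ij}f_i^*$, and let it fix all $f_j^*$ and the last coordinates. It is block diagonal and unipotent, and it preserves $x^Ty$. Thus $g_A\in L(\C)$ and $g_A\Lambda_1\in Z_s$. Also
\[
 \delta(g_A\Lambda_1,g_{A'}\Lambda_1)=\rk(A-A').
\]

The algebraic set $\{(A,\Lambda)\in\mathcal A\times Z:\delta(g_A\Lambda_1,\Lambda)\le s\}$ projects onto $\mathcal A$, so its dimension is at least $mk(k-1)/2$. Any two matrices in its fiber over a point $\Lambda\in Z$ differ by rank at most $2s$. The skew-symmetric $(k\times k)$-matrices of even rank $\rho$ form a set of dimension $\rho k-\rho(\rho+1)/2\le\rho(k-1)$. Summing over the blocks shows that each fiber has dimension at most $2s(k-1)$. Therefore $mk(k-1)/2\le\dim Z+2s(k-1)$.
\end{proof}

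These lemmas combine to give the trade-off.

\begin{theorem}\label{thm:main}
Let $n\ge2p$, and let $\Omega\subset\R^{n\times p}_*$ be open and non-empty. If a scheme on $\Omega$ has update rank at most $r$ and history dimension at most $d$, then $r\ge1$ and
\begin{equation}\label{eq:main}
 d\ \ge\ \frac{p^2}{768\,r}-\frac{3p}8 .
\end{equation}
Consequently, for every integer $0\le d\le p(p-1)/2$,
\[
 \frac{p^2}{768(d+p)}\le r^*(d)\le\frac{5p^2}{d+p}.
\]
\end{theorem}
\begin{proof}
A non-trivial modification changes the range, so $r\ge1$. In view of \eqref{eq:upper}, it suffices to prove \eqref{eq:main}. Put $\xi=p/(96r)$. The right-hand side of \eqref{eq:main} equals $12r(\xi^2-3\xi)$, so we may assume $\xi>3$. Take $m=48r$ and $k=\lfloor\xi\rfloor$; then $2km\le p$. Let $D$ and $\mathcal N$ be as in Definition \ref{def:scheme}, and let $\Kc$ be as in Lemma \ref{lem:cert}.

{\em Step 1: A system of algebraic conditions.}
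Call a pair $R,R'\in\Gamma$ {\em close} if $\rk(R'^TR'-R^TR)\le4k$. For parameters $X_0,E\in\C^{n\times p}$, write $X_R=X_0+ER^TR$. The unknowns are $\kappa_R\in\Kc$ and $\Lambda_R\in Gr$ for each $R\in\Gamma$, and $\Lambda_{R,R'}\in Gr$ for each close pair. The conditions are
\begin{subequations}\label{eq:sys}
\begin{align}
 &X_RR^{-1}\Lambda_R\ \mbox{ is isotropic},\label{eq:sysa}\\
 &\Lambda_{R,R'}\in Z(\kappa_{R'}),\label{eq:sysb}\\
 &\delta\big(R'R^{-1}\Lambda_R,\ \Lambda_{R,R'}\big)\le4kr.\label{eq:sysc}
\end{align}
\end{subequations}
Each condition is Zariski closed in the parameters and unknowns jointly.

{\em Step 2: The scheme solves finite subsystems.}
Fix finitely many of the conditions. For each close pair that occurs in them, choose a rank-one path from $R^TR$ to $R'^TR'$ with at most $4k$ steps. Let $\mathcal G$ be the finite set consisting of all matrices on these paths and all matrices $R^TR$ that occur.

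Consider real parameters such that the $(n\times2p)$-matrix $(X_0,E)$ has rank $2p$ and $X_0+EG\in\Omega\setminus\mathcal N$ for all $G\in\mathcal G$. They form an open set minus a null set. The open set is non-empty: take $X_0\in\Omega$ and a small generic $E$, and use $n\ge2p$. In particular, these parameters are Zariski dense in $\C^{n\times p}\times\C^{n\times p}$.

For such parameters, choose $J\in\R^{p\times n}$ with $JX_0=I$ and $JE=0$. If $X_0+EG=UW$, then $JU=W^{-1}$. For each $R$ that occurs, pick $U_R\in\Sc(X_R)$ and set
\[
 \Lambda_R=RJU_R\Lambda_0 .
\]
Then $X_RR^{-1}\Lambda_R=U_R\Lambda_0$, which is isotropic because $U_R^TU_R=I$. By Lemma \ref{lem:cert}, choose $\kappa_R$ such that $Z(\kappa_R)$ contains $RJU\Lambda_0$ for all $U\in\Sc(X_R)$.

A step $G\mapsto G\pm vv^T$ changes $X_0+EG$ by $\pm(Ev)v^T$. This is a non-trivial modification, since $(X_0+EG,E)$ has rank $2p$. Following the path of a close pair, we therefore find $U'\in\Sc(X_{R'})$ with $\rk(U'-U_R)\le4kr$. Set $\Lambda_{R,R'}=R'JU'\Lambda_0$. Then \eqref{eq:sysb} holds. Since $R'R^{-1}\Lambda_R=R'JU_R\Lambda_0$, condition \eqref{eq:sysc} follows from \eqref{eq:delta}.

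{\em Step 3: A complex choice of parameters.}
The unknowns of a finite subsystem range over a projective variety. So the set of parameters for which it is solvable is Zariski closed. By Step 2 this set is also Zariski dense, and hence it contains all complex parameters. We choose
\[
 X_0=\begin{pmatrix}I_p\\ \mathrm i\,I_p\\0\end{pmatrix},\qquad
 E=\frac14\begin{pmatrix}I_p\\-\mathrm i\,I_p\\0\end{pmatrix}.
\]
Every finite subsystem is solvable for these parameters. The conditions are closed and each unknown lies in a compact space. By Tychonoff's theorem, the whole system \eqref{eq:sys} has a solution, which we now fix.

We have $X_0^TX_0=E^TE=0$ and $X_0^TE=\frac12I$. Hence $X_R^TX_R=R^TR$, and \eqref{eq:sysa} says that every $\Lambda_R$ is itself isotropic.

{\em Step 4: Recurrence.}
Let $g_1,g_2,\dots$ be dense in $L(\R)$. For each $\nu\ge2$, apply Lemma \ref{lem:rec} to $\Phi(R)=\kappa_R$, to the curves $N_{g_1},\dots,N_{g_\nu}$ of Lemma \ref{lem:curves}(b), and to $\gamma=1/\nu$. This yields $R_\nu\in\Gamma$ and $t_\nu>\nu$. Pass to a subsequence along which $\kappa_{R_\nu}\to\kappa$ and $\Lambda_{R_\nu}\to\Lambda_*$. The limit $\Lambda_*$ is isotropic.

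Fix $i$ and put $R_\nu'=N_{g_i}(t_\nu)R_\nu$. Then $\kappa_{R'_\nu}\to\kappa$. By Lemma \ref{lem:curves}(b), the pair $R_\nu,R_\nu'$ is close, and there are matrices $h_\nu\to g_i$ with $\rk(N_{g_i}(t_\nu)-h_\nu)\le2k$. For large $\nu$ they are invertible, and \eqref{eq:sysc} and \eqref{eq:delta} give
\[
 \delta\big(h_\nu\Lambda_{R_\nu},\ \Lambda_{R_\nu,R'_\nu}\big)\le s:=2k(2r+1).
\]
Let $\Lambda$ be an accumulation point of the subspaces $\Lambda_{R_\nu,R_\nu'}$. Then $\delta(g_i\Lambda_*,\Lambda)\le s$, and $\Lambda\in Z(\kappa)$ by \eqref{eq:sysb}.

Neither $\kappa$ nor $\Lambda_*$ depends on $i$, so Lemma \ref{lem:dim} applies to $Z(\kappa)$. It gives
\[
 d\ \ge\ k(k-1)\Big(\frac m2-8r-4\Big)\ \ge\ 12r\,k(k-1)\ \ge\ 12r(\xi-1)(\xi-2).
\]
The last expression exceeds $12r(\xi^2-3\xi)$, which proves \eqref{eq:main}.
\end{proof}

\subsection*{Structured factors}
The history dimension is bounded by the number of parameters that $W$ has in excess of a triangular matrix.

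\begin{corollary}\label{cor:struct}
Let $\Wc$ be a non-empty set of invertible real $(p\times p)$-matrices that lies in an algebraic set of dimension at most $p(p+1)/2+d$, where $d\ge0$.
\begin{enumerate}
\item Let $n\ge2p$. If a scheme of update rank at most $r$ satisfies $U^TX\in\Wc$ for all $X\in\Omega$ and $U\in\Sc(X)$, then $r\ge p^2/(768(d+p))$.
\item Suppose that, whenever $W\in\Wc$ and $G'=W^TW\pm vv^T$ is positive definite, there is $W'\in\Wc$ with $W'^TW'=G'$ and $\rk(W'-W)\le\rho$. Then $2\rho+1\ge p^2/(768(d+p))$.
\end{enumerate}
\end{corollary}
\begin{proof}
Consider the map $W\mapsto W^TW$ on the given algebraic set. Outside a proper algebraic subset of the symmetric matrices, its fibers have dimension at most $d$. Their degrees are bounded by B\'ezout's inequality. The matrices $X$ for which $X^TX$ is exceptional form a null set. For fixed $X$, the basis $U=X(X^TX)^{-1}W^T$ is an injective linear function of $W$. So the history dimension is at most $d$, and Theorem \ref{thm:main} gives the first claim.

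For the second claim, let $n=2p$ and $\Sc(X)=\{XW^{-1}:W\in\Wc,\ W^TW=X^TX\}$. Rank-one paths show that these sets are non-empty. A rank-one modification of $X$ changes $X^TX$ by rank at most two. So we can choose $W_{new}$ with $\rk(W_{new}^{-1}-W^{-1})=\rk(W_{new}-W)\le2\rho$. The scheme thus has update rank at most $2\rho+1$, and the first claim applies.
\end{proof}

For example, $d=0$ for the QR-decomposition with any pivoting strategy. We have $d=p-1$ if $W$ is a Hessenberg matrix, or if $W=BV^T$ with $B$ bidiagonal and $V$ orthogonal. All of these require corrections of rank proportional to $p$, and so does every sparsity pattern with $p(p+1)/2+\mathcal O(p)$ non-zero entries.

\subsection*{Numerical rank}
For equivariant schemes, neither the exact rank nor the algebraic notion of dimension is needed. The following packing estimate takes the place of Lemma \ref{lem:dim}. It is proved in Appendix \ref{app:pack}.

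\begin{lemma}\label{lem:pack}
Let $s$ be a positive integer with $8s\le mk$, and let $0<\theta\le1$. There are block reflections $H_1,\dots,H_M$ with $M\ge(256\,\theta)^{-mk^2/2}$ and $\sigma_{2s+1}(H_i-H_j)>\theta$ for $i\ne j$.
\end{lemma}

\begin{theorem}\label{thm:num}
Let $n>p$, let $1\le r\le p/80$ be an integer, and let $0<\varepsilon<1/512$. Suppose that an equivariant scheme has update rank at most $r$ at tolerance $\eta=\varepsilon r/p$. Then some $\Sc(X)$ contains at least
\[
 (512\,\varepsilon)^{-p^2/(1280\,r)}
\]
bases at pairwise distance greater than $\varepsilon$. On the other hand, there is an equivariant scheme of update rank at most $r$ in which no $\Sc(X)$ contains more than $(3/\varepsilon)^{3p^2/r}$ such bases.
\end{theorem}
\begin{proof}
Take $m=40r$, $k=\lfloor p/(80r)\rfloor$ and $s=k(2r+3)$. Then $2km\le p$, $8s\le mk$ and $4k\eta\le\varepsilon/20$. Since $k\ge p/(160r)$, we also have $mk^2/2\ge p^2/(1280r)$. Choose $H_1,\dots,H_M$ by Lemma \ref{lem:pack} with $\theta=2\varepsilon$. It suffices to find $M$ separated bases.

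For $R\in\Gamma$ and any $X$ with $X^TX=R^TR$, put
\[
 Y(R)=\{y\in O(p):\ XR^{-1}y\in\Sc(X)\}.
\]
This set is non-empty, and by equivariance it does not depend on the choice of $X$. Let $\Phi(R)$ be its closure. The non-empty closed subsets of $O(p)$ form a compact space under the Hausdorff distance. Apply Lemma \ref{lem:rec} to $\Phi$ and the curves $N_{H_1},\dots,N_{H_M}$, with $\gamma=\varepsilon/100$. We obtain $R$ and $t$, and $\tau:=4/(t-2)<\varepsilon/20$. Fix $X$ with $X^TX=R^TR$, put $Q=XR^{-1}$, and fix $y\in Y(R)$.

Rank-one paths of positive definite Gram matrices lift to non-trivial modifications. Indeed, let $\tilde X^T\tilde X=G$. For the step $+vv^T$, use $\tilde X+av^T$ with a unit vector $a\perp\ran(\tilde X)$. For the step $-vv^T$, use $\tilde X-av^T$ with
\[
 a=\tilde XG^{-1}v+a_\perp,\qquad a_\perp\perp\ran(\tilde X),\qquad\|a_\perp\|^2=1-v^TG^{-1}v>0.
\]

Now fix $i$, and write $N=N_{H_i}(t)$ and $R'=NR$. By Lemma \ref{lem:curves}(a), at most $2k$ non-trivial modifications lead from $X$ to a matrix $X'$ with $X'^TX'=R'^TR'$. Put $Q'=X'R'^{-1}\in St(n,p)$. Updating the basis $Qy$ along the way gives $y'\in Y(R')$ with
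\[
 Q'y'\approx_{2kr,\,2k\eta}Qy .
\]
Furthermore, $Q'N-Q=(X'-X)R^{-1}$ has rank at most $2k$, and $N\approx_{k,\tau}H_i$. Therefore $Q'y'\approx_{s,\,2k\eta+\tau}Q'H_iy$. Multiply by $Q'^T$, and use the choice of $R$ and $t$ to replace $y'$ by a point $y_i\in Y(R)$ within distance $\gamma$. This gives
\[
 y_i\approx_{s,\,2k\eta+\tau+\gamma}H_iy .
\]
For $i\ne j$ it follows that
\[
 2\varepsilon<\sigma_{2s+1}(H_iy-H_jy)\le\|y_i-y_j\|+4k\eta+2\tau+2\gamma\le\|y_i-y_j\|+\varepsilon .
\]
So the bases $Qy_1,\dots,Qy_M\in\Sc(X)$ are as required.

For the last assertion, take the block scheme with $\lceil r/2\rceil$ blocks of nearly equal size. Its update rank is at most $r$, and its blocks have size at most $3p/r$. Each $\Sc(X)$ lies in the unit ball of a normed space of dimension $\sum_ip_i^2\le3p^2/r$. By comparing volumes, an $\varepsilon$-separated subset has at most $(1+2/\varepsilon)^{3p^2/r}$ elements.
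\end{proof}

In contrast to Theorem \ref{thm:main}, this result uses matrices whose condition number we do not control. It makes no assertion about schemes that are restricted to well-conditioned matrices.

\subsection*{The two extreme cases}
At the two ends of the trade-off, direct arguments give exact answers.

\begin{proposition}\label{prop:ends}
Let $n>p$ and $\Omega=\R^{n\times p}_*$.
\begin{enumerate}
\item If a scheme has update rank one, then $\Sc(X)$ contains every orthonormal basis of $\ran(X)$, up to the signs of the columns.
\item If a scheme is equivariant and every $\Sc(X)$ has just one element, then its update rank is exactly $p$.
\end{enumerate}
\end{proposition}
\begin{proof}
1. Enlarge the scheme by allowing all changes of column signs. The update rank is still one. Call $(U,W)$ admissible if $U\in\Sc(UW)$, and take such a pair, with $U=(u^1,\dots,u^p)$. Replace $u^i$ by a unit vector $u\notin\ran(U)$ that is orthogonal to the other columns, and call the result $U'$. Let $B$ be invertible and equal to $I$ outside its $i$th column. Then $U'B-U=ae_i^T$ with $a\notin\ran(U)$, so $U'BW$ is a non-trivial modification of $UW$.

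The updated basis agrees with $U$ on a hyperplane of $\R^p$. The matrix $U$ maps this hyperplane into $\ran(U)\cap\ran(U')=\operatorname{span}\{u^j:j\ne i\}$, so the hyperplane is $e_i^\perp$. Hence the updated basis equals $U'$ up to the sign of column $i$, and $(U',BW)$ is admissible. Changing $u$ back to $u^i$ in the same way shows that $(U,BW)$ is admissible. The matrices $B$ generate the general linear group, so admissibility depends on $U$ alone.

Complete $U$ to an element of $O(n)$. The column replacements and sign changes allow right multiplication by any orthogonal matrix that acts on the coordinates $i,p+1,\dots,n$. For $i=1,\dots,p$, these matrices generate $O(n)$. Thus every pair is admissible.

2. For a set $\alpha$ of $p$ positive integers, let $V_\alpha$ be the Vandermonde matrix with rows $(1,i,\dots,i^{p-1})$, $i\in\alpha$, in increasing order. The basis assigned to $\binom{V_\alpha}{0}$ has the form $\binom{y_\alpha}{0}$ with $y_\alpha\in O(p)$. Let $\gamma>0$, and color $\alpha$ by the cell of $y_\alpha$ in a finite partition of $O(p)$ into sets of diameter less than $\gamma$. By Ramsey's theorem there are $i_0<\dots<i_p$ such that $\|y_\alpha-y_{\alpha'}\|<\gamma$ for $\alpha=\{i_0,\dots,i_{p-1}\}$ and $\alpha'=\{i_1,\dots,i_p\}$.

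Define $C\in O(p)$ by $Ce_j=e_{j+1}$ for $j<p$ and $Ce_p=-e_1$. The matrices $X=\binom{V_\alpha}{0}$ and $X'=\binom{CV_{\alpha'}}{0}$ differ only in the first row, so $X'=X+e_1b^T$ with $b\neq0$. By equivariance, their bases differ by $\binom{Cy_{\alpha'}-y_\alpha}{0}$. Since $C^p=-I$, the matrix $C-I$ is invertible. For $\gamma<\sigma_p(C-I)$, the difference of the bases has rank $p$.

To make the modification non-trivial, let $O\in O(n)$ be a small rotation that fixes the subspace $X(b^\perp)$ pointwise and moves $\ran(X)$. Then $OX'-X$ vanishes on $b^\perp$ and $\ran(OX')\ne\ran(X)$. So $OX'$ is a non-trivial modification of $X$. Its basis is $O$ times that of $X'$, and the correction still has rank $p$ if the angle is small enough.
\end{proof}

\section{Relation to existing work}
\paragraph{Geodesic updates}
The closest earlier work is \cite{Zim}, which provides the scheme of update rank one and notes the loss of structure. That update moves the basis along the horizontal lift of a Grassmann geodesic \cite{EAS}, and its path dependence reflects the holonomy of the bundle of orthonormal bases over the Grassmann manifold. The first part of Proposition \ref{prop:ends} is an elementary form of this familiar phenomenon. Its proof uses that a correction of rank one is unique up to a sign. For $r\ge2$ there is a continuum of possible corrections, and Theorem \ref{thm:main} limits what any way of choosing among them can achieve.

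\paragraph{Low-rank updates of matrix functions}
Rational matrix functions of fixed degree have exact update formulas of bounded rank \cite{BVL}, and analytic functions have approximate ones \cite{BKS}. For the symmetric square root, the singular values of the correction decay geometrically, at a rate that deteriorates with the condition number \cite[Theorem 1]{SDA}. Theorem \ref{thm:num} shows that no equivariant rule $X\mapsto U$ has such a decay uniformly in both $p$ and the condition number. Woodruff and Zhou \cite{WZ} study how much a dominant {\em subspace} must change under updates. In our setting the subspace always changes in a single direction, and the obstruction lies in the choice of its basis.

\paragraph{Square root filters}
Potter's filter \cite{Potter} corrects a square root of a covariance matrix by rank one and leaves it unstructured. Carlson's filter \cite{Carlson} keeps it triangular. The second part of Corollary \ref{cor:struct} constrains every algebraic structure in between.

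\paragraph{Tools}
Lemma \ref{lem:rec} is due in substance to Leibman \cite{Leib94,Leib98}, and its deduction below is the standard passage from dynamics to colorings. The matrix $T(t)$ in Lemma \ref{lem:curves} is a finite Toeplitz matrix of the all-pass function $(1+tz-z^2)/(1-tz-z^2)$. What matters here is that it is unipotent and polynomial in $t$. The proof of Lemma \ref{lem:pack} adapts the usual net argument for low-rank matrices; see, e.g., \cite{CP}.

\appendix
\section{Proof of Lemma \ref{lem:rec}}\label{app:rec}
We use the following theorem of Leibman \cite{Leib94}; a measure-theoretic strengthening is proved in \cite{Leib98}.

\smallskip
{\em Let $T_1,\dots,T_l$ be homeomorphisms of a non-empty compact metric space that generate a nilpotent group. Let $\pi_{ij}$, $1\le i\le M$, $1\le j\le l$, be integer polynomials with $\pi_{ij}(0)=0$. For every $\gamma'>0$ there are a point $x$ and an integer $t\ge1$ such that $T_1^{\pi_{i1}(t)}\cdots T_l^{\pi_{il}(t)}x$ is within $\gamma'$ of $x$ for all $i$.}
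\smallskip

\begin{proof}
Partition the target space of $\Phi$ into finitely many sets of diameter less than $\gamma$. Let $\chi(R)\in\{1,\dots,c\}$ be the index of the set that contains $\Phi(R)$. After replacing $N_i(t)$ by $N_i(t_0t)$ with $t_0>1/\gamma$, it suffices to find $R\in\Gamma$ and an integer $t\ge1$ with $\chi(N_i(t)R)=\chi(R)$ for all $i$.

Every $N\in\Gamma$ factors as $N=C_pC_{p-1}\cdots C_2$, where $C_b=\prod_{a<b}(I+N_{ab}e_ae_b^T)$. If $N_{ab}=\sum_{j\ge1}c_jt^j$ and $t$ is an integer, then
\[
 I+N_{ab}e_ae_b^T=\prod_j(I+c_je_ae_b^T)^{t^j}.
\]
Concatenate the resulting lists of factors for $N_1,\dots,N_M$, using the exponent zero where a factor is not needed. This gives $T_1,\dots,T_l\in\Gamma$ and integer polynomials $\pi_{ij}$ vanishing at $0$ such that $N_i(t)=T_1^{\pi_{i1}(t)}\cdots T_l^{\pi_{il}(t)}$ for all integers $t$. The group $\Gamma_0$ generated by the $T_j$ is countable and nilpotent.

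It acts on the compact metrizable space $\{1,\dots,c\}^{\Gamma_0}$ by $(T\cdot x)(h)=x(hT)$. For $R\in\Gamma_0$ let $x_R(h)=\chi(hR)$. Since $T\cdot x_R=x_{TR}$, the closure of $\{x_R:R\in\Gamma_0\}$ is invariant. Apply Leibman's theorem to this closure, with $\gamma'$ so small that $\gamma'$-close points agree at $h=I$. We obtain $x$ and $t$ with $x(N_i(t))=x(I)$ for all $i$. Some $x_R$ agrees with $x$ at these finitely many arguments, and this $R$ is as required.
\end{proof}

\section{Proof of Lemma \ref{lem:pack}}\label{app:pack}
\begin{proof}
Let $\mathcal B$ be the unit ball, in the spectral norm, of the space of real block diagonal matrices $A=\operatorname{diag}(A_1,\dots,A_m)$ with $A_i\in\R^{k\times k}$. This space has dimension $\nu=mk^2$. Let $H_A=I-2P_A$ be the block reflection for which $\ran(\Pi_i)$ is the graph of $A_i$. After reordering the first $2km$ coordinates and omitting the others, $P_A$ is the orthogonal projector onto the graph of $A$, and
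\[
 \begin{pmatrix}-A'&I\end{pmatrix}(P_A-P_{A'})\begin{pmatrix}I\\A\end{pmatrix}=A-A' .
\]
For $A,A'\in\mathcal B$, both outer factors have norm at most $\sqrt2$. Hence $\sigma_j(A-A')\le\sigma_j(H_A-H_{A'})$ for all $j$.

Choose a maximal family $A^1,\dots,A^M\in\mathcal B$ with $\sigma_{2s+1}(A^i-A^j)>\theta$ for $i\ne j$. It is finite by compactness, and it remains to bound $M$ from below. For each $A\in\mathcal B$ there is $i$ with $\sigma_{2s+1}(A-A^i)\le\theta$. Discarding the singular values that do not exceed $\theta$ in each block of $A-A^i$ gives a block diagonal $F$ with
\[
 \rk F\le2s,\qquad\|F\|\le2,\qquad\|A-A^i-F\|\le\theta .
\]

There are at most $\binom{2s+m}{m}\le2^{2s+m}$ possibilities for the ranks $\rho_1,\dots,\rho_m$ of the blocks of $F$. Given these ranks, write $F=BC^T$, where $B$ and $C$ are block diagonal with blocks of size $k\times\rho_j$, $\|B\|\le2$ and $\|C\|\le1$. Each factor ranges over a ball in a space of dimension at most $2sk$. So there are a $\theta$-net for $B$ and a $(\theta/2)$-net for $C$, inside these balls, with at most $(1+4/\theta)^{2sk}\le(5/\theta)^{2sk}$ points each. Rounding both factors changes $F$ by at most $2\theta$.

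Thus $\mathcal B$ is covered by at most $M\,2^{2s+m}(5/\theta)^{4sk}$ balls of radius $3\theta$. From $8s\le mk$ we get $4sk\le\nu/2$ and $2s+m\le5\nu/4$. Comparing volumes gives
\[
 1\le M\,2^{5\nu/4}(5/\theta)^{\nu/2}(3\theta)^\nu=M\,(45\cdot2^{5/2}\,\theta)^{\nu/2}\le M\,(256\,\theta)^{\nu/2},
\]
which is the required bound on $M$.
\end{proof}

\end{document}
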